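# The Price of One Bit: Doubly Exponential Regret for Incentivized Exploration in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Exploration (Mansour, Slivkins, Syrgkanis and Wu), a principal learns an unknown game by making Bayesian incentive-compatible (BIC) recommendations to successive groups of agents. With deterministic utilities, her regret against the best BIC policy is bounded by a constant. We determine how large this constant can be when the unknown state is a single fair bit. With one agent per round it is at most 1.

With two agents it can be doubly exponential. Take two drivers on a directed network with $N$ edges, affine delays with bounded coefficients, and one uncertain edge. If the principal minimizes total delay, the worst-case constant is $2^{2^{\Theta(N)}}$. For $k\times k$ games with utilities in $\{0,\frac12,1\}$, it is $k^{\Theta(k^2)}$. Both lower bounds use exact ties. Against policies that give agents a strict margin $\delta$, we prove that regret is polynomial in $1/\delta$ and the size of the game matrix. For routing with a small margin of order $1/N$, this gives the tight bound $2^{\Theta(N)}$. Finally, deciding whether the uncertain edge can be explored at all is EXPTIME-complete.

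## 1 Introduction

A recommendation service learns from what its users do, and the users follow its advice only when doing so serves them. Mansour, Slivkins, Syrgkanis and Wu (2022), henceforth MSSW, study this problem when the users in each round play a game. They obtain constant regret for deterministic utilities. For stochastic utilities they obtain logarithmic regret against policies with a strict incentive margin.

Their constants depend on the smallest probability with which certain joint actions can be recommended, and they leave open whether this dependence is necessary. They also suggest that a succinct representation of the game might allow much faster exploration or computation. We address both points. To separate the effect of strategic interaction from that of an unfavorable prior, we take the prior to be a fair coin.

**Motivating example.** MSSW motivate their model by traffic routing. Suppose a navigation service advises two drivers per day. It knows the delay function of every road, except that one bridge is equally likely to be fast or slow. One crossing would settle the question.

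With a single driver, the service either learns the answer on the first day or never can. With two drivers, the appeal of a route depends on what its driver believes about the other driver's route, which must be justified in turn. We show that this chain of justifications can be exponentially long, and that each link can cost a factor of two in probability.

**Results and techniques.** The table gives the worst-case regret of the best BIC policy, for one fair bit and deterministic utilities.

| Instances | Against BIC policies | Against policies with margin $\delta$ |
|---|---|---|
| One agent | at most $1$ | at most $1$ |
| Two agents, $k$ actions each, utilities in $\{0,\frac12,1\}$ | $k^{\Theta(k^2)}$ | $O(k^5\log k/\delta^2)$ |
| Two drivers, $N$ edges, bounded coefficients | $2^{2^{\Theta(N)}}$ | $2^{\Theta(N)}$ for $\delta=c/N$, $c$ small |

Thus one unknown parameter and a succinct game do not guarantee fast exploration. Nor do they guarantee fast computation: deciding whether the bridge is explorable requires time $2^{\Omega(N)}$, unconditionally.

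The routing lower bounds come from one construction, in which routes encode the inferences of a formal system. A driver accepts an inference only if the other driver is likely to be supplying its premises and unlikely to be using its conclusion. Probabilities therefore decay geometrically with the height of a derivation. A binary counter gives exponential height, and an alternating Turing machine gives computational hardness. For matrix games, we use one ill-conditioned linear system $\Omega(k)$ times in series.

For the upper bound with a margin, we reduce an optimal policy's dependence on the state until something prevents further reduction. The obstruction identifies a way to explore, at a rate proportional to the information that is still needed.

## 2 Related Work

Incentivized exploration originates with Kremer, Mansour and Perry (2014) and Che and Hörner (2018). Mansour, Slivkins and Syrgkanis (2020) study its regret. Sellke and Slivkins (2023) give upper and lower bounds on the time needed to explore independent arms, and Sellke (2023) proves an $e^{\Omega(d)}$ lower bound for $d$-dimensional linear bandits. These lower bounds concern one agent per round, so by Lemma 4.2 they have no counterpart for one noiseless bit. Section 7 borrows from these two papers the idea of growing the probability of exploration geometrically. MSSW's own $\Omega(\log T)$ lower bound is statistical and concerns the horizon.

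Our chain of beliefs resembles Rubinstein's (1989) electronic mail game, where geometric decay is built into the information structure. Here the principal chooses the information structure, and the payoffs force the decay. Using large fixed delays to keep drivers on intended routes is a known device (Fabrikant, Papadimitriou and Talwar, 2004; Ackermann, Röglin and Vöcking, 2008). So is sending two paths through common gadgets in opposite orders (Fortune, Hopcroft and Wyllie, 1980).

Hansen et al. (2013) use the matrices of Alon and Vũ (1997) to show that optimal strategies in zero-sum games with small payoffs can require probabilities $k^{-\Theta(k)}$. We use the same matrices to obtain the exponent $k^2$ for correlated equilibria.

Optimizing over correlated equilibria is NP-hard in many succinct games (Papadimitriou and Roughgarden, 2008) and PSPACE-hard in multiplayer extensive-form games (Cheval et al., 2025). Our hardness result concerns their supports in two-driver routing games.

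## 3 Exploring one bit: our model and results

We use the model of MSSW with a state $\theta$ drawn uniformly from $\{0,1\}$, and call this a *one-bit instance*. Agent $i$ has a finite action set $A_i$, and $A=\prod_iA_i$. The utilities $u_i(a,\theta)$ and the principal's reward $f(a,\theta)$ are known functions with values in $[0,1]$.

Fresh agents arrive in each round $t$. The principal picks $a^t\in A$, tells agent $i$ only $a_i^t$, and observes the resulting utilities and reward. Agents know $t$ and the policy, but not the history. For $\delta\in[0,1]$, a policy is *$\delta$-BIC* if for all $t$, all $i$ and all distinct $a_i,a_i'\in A_i$,

$$\mathbb E\Big[\big(u_i(a^t,\theta)-u_i(a_i',a^t_{-i},\theta)-\delta\big)\,\mathbf 1\{a_i^t=a_i\}\Big]\ge0 .$$

BIC means $0$-BIC. The benchmark $\mathrm{OPT}_\delta$ is the supremum of $\mathbb E f(a^t,\theta)$ over all $\delta$-BIC policies and all rounds. Upper bounds involving it assume that a $\delta$-BIC policy exists. The optimal regret is

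$$R_\delta(T)=\inf_{\text{BIC policies}}\Big(T\cdot\mathrm{OPT}_\delta-\sum_{t=1}^T\mathbb E f(a^t,\theta)\Big).$$

Note that $R_\delta\le R_0$.

Utilities are deterministic unless stated otherwise. With *stochastic utilities*, the principal observes an independent sample with coordinates in $[0,1]$. Its mean is the vector of utilities and reward, and its distribution is determined by that mean.

**Routing instances.** A *routing instance* is a directed graph with $N$ edges and two drivers, each with an origin and a destination. Actions are simple paths. An edge $e$ used by $j$ drivers has delay $\alpha_ej+\beta_e$. The coefficients are multiples of $1/4$ in $[0,C_0]$, where $C_0$ is a sufficiently large absolute constant. One edge, the *bridge*, has additional delay $\theta$.

Let $D_i$ be driver $i$'s delay and let $L=1+\sum_e(2\alpha_e+\beta_e)=O(N)$. We set $u_i=1-D_i/L$ and $f=(u_1+u_2)/2$.

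### 3.1 Statement of the main results

Below, $c>0$ is an absolute constant, and $N$ and $k$ are sufficiently large.

**Theorem 3.1.** *Consider deterministic utilities. Some routing instance with at most $N$ edges satisfies*

$$R_0(T)\ge \frac cN\min\big\{T,\ 2^{2^{cN}}\big\}\qquad\text{for all }T.$$

*Every routing instance with $N$ edges satisfies $R_0(T)\le2^{2^{O(N)}}$.*

**Theorem 3.2.** *Some routing instance with at most $N$ edges satisfies, with either deterministic or stochastic utilities,*

$$R_\delta(T)\ge\frac cN\min\{T,\ 2^{cN}\}\qquad\text{for all }T\text{ and all }\delta\in[0,c/N].$$

*With deterministic utilities and $\delta>0$, every routing instance with $N$ edges satisfies $R_\delta(T)\le 2^{O(N)}/\delta^2$.*

**Theorem 3.3.** *Consider one-bit instances with two agents, $k$ actions each, and deterministic utilities and rewards in $\{0,\frac12,1\}$. Some such instance satisfies $R_0(T)\ge\frac14\min\{T,k^{ck^2}\}$ for all $T$. All of them satisfy $R_0(T)\le k^{O(k^2)}$, and $R_\delta(T)=O(k^5\log k/\delta^2)$ for $\delta>0$.*

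**Theorem 3.4.** *Given a routing instance, it is EXPTIME-complete to decide whether some BIC policy uses the bridge with positive probability. The problem is solvable in deterministic time $2^{O(N)}$ but not in deterministic time $O(2^{cN})$.*

### 3.2 Discussion of the benchmarks

In both routing lower bounds, the benchmark equals the full-information social optimum. BIC policies can therefore approach the first-best outcome, but only after a very long time.

The two instances differ only in who benefits from one shortcut over the bridge. If its user benefits, we get Theorem 3.2. If the other driver benefits and its user is indifferent, we get Theorem 3.1. Some degeneracy of this kind is necessary: by Theorem 3.2, regret is at most singly exponential whenever $\mathrm{OPT}_\delta=\mathrm{OPT}_0$ for some $\delta\ge2^{-O(N)}$.

Theorem 3.4 bounds total computation. It does not prevent a policy from spreading that computation over many rounds.

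## 4 Warm-up and tools

A joint action is *informative* if its vector of utilities and reward depends on $\theta$. Let $I$ be the set of informative joint actions. Given a policy, let $E_t$ be the event that an element of $I$ is played in rounds $1,\dots,t$. Put $z_t=\Pr[E_t]$, so that $z_0=0$.

**Lemma 4.1.** *With deterministic or stochastic utilities, the event $E_t$ is independent of $\theta$. So is the event $\{a^t=a\}\setminus E_{t-1}$, for every $a\in A$.*

*Proof.* Run the policy in both states with the same random seed and the same noise on uninformative joint actions. The two runs agree up to and including the first informative recommendation. ∎

A *plan* is a pair $x=(x_0,x_1)$ of nonnegative vectors indexed by $A$. It is *normalized* if both are probability distributions, and *blind* if $x_0=x_1$. Its value is $\mathrm{val}(x)=\frac12\sum_{\theta,a}x_\theta(a)f(a,\theta)$. The *slack* of the constraint $a_i\to a_i'$ is

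$$\tfrac12\sum_{\theta,\,a_{-i}}x_\theta(a_i,a_{-i})\big(u_i(a_i,a_{-i},\theta)-u_i(a_i',a_{-i},\theta)\big).$$

A plan is *obedient* if all slacks are nonnegative. Obedient plans form a convex cone. Each round of a policy induces a normalized plan, and the policy is BIC exactly when all these plans are obedient.

A *blind equilibrium* is a blind, normalized, obedient plan. Equivalently, it is a correlated equilibrium of the game averaged over $\theta$. Let $p$ be the largest probability that a blind equilibrium gives to a single informative joint action, with $p=0$ if $I$ is empty.

**Lemma 4.2.** *Consider a one-bit instance with deterministic utilities.*

*(a) If $p=0$, then no BIC policy ever plays an informative joint action, and $R_0(T)\le0$.*

*(b) If $p>0$, then $R_0(T)\le\lceil1/p\rceil$. With one agent, $p\in\{0,1\}$.*

*(c) If $p>0$ and all utilities are multiples of $1/Q$ for an integer $Q$, then $1/p\le1+m(2Q\sqrt m)^m$, where $m=\sum_i|A_i|(|A_i|-1)$.*

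*Proof.* (a) By Lemma 4.1 and induction on $t$, every round of a BIC policy is a blind equilibrium. Repeat the best one.

(b) We use the dedicated-round device of MSSW. Take a blind equilibrium $x$ and $a\in I$ with $x(a)=p$, and let $n=\lceil1/p\rceil$. Recommend $a$ in a uniformly random one of the first $n$ rounds. In the others, sample from $(x-\mathbf 1_a/n)/(1-1/n)$. Each of these rounds induces the plan $x$. Afterwards $\theta$ is known, and we repeat the best normalized obedient plan, whose value is at least $\mathrm{OPT}_0$.

With one agent, every action in the support of a blind equilibrium is optimal under the prior, so it can be recommended with probability 1.

(c) Blind obedience reads $Vx\ge0$, where $V$ is an integer matrix with $m$ rows and entries at most $2Q$ in absolute value. For some $a\in I$, the system $Vx-y=0$, $x,y\ge0$, $x(a)=1$ is feasible. A basic feasible solution has at most $m$ nonzero coordinates besides $x(a)$. By Cramer's rule and Hadamard's inequality, each is at most $(2Q\sqrt m)^m$. Now normalize $x$. ∎

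For routing, $m\le2\cdot4^N$ and $Q=4L$. For Theorem 3.3, $m\le2k^2$ and $Q=2$. This proves the upper bounds on $R_0$ in Theorems 3.1 and 3.3.

## 5 Lower bounds for routing games

### 5.1 A game of derivations

Fix an alphabet $\Sigma$ containing $0$, and a deterministic finite automaton that reads three words in parallel. A *rule* is an accepted triple $(v;v_0,v_1)$ of words in $\Sigma^\ell$. Its *conclusion* is $v$ and its *premises* are $v_0,v_1$. The only axiom is $0^\ell$.

The *rank* of a word is the least height of a tree that derives it from the axiom. The axiom has rank $0$, and underivable words have rank $\infty$. Fix a goal word $v^*$ such that some rule has both premises equal to $v^*$. Let $\rho$ be the rank of $v^*$.

The main example is the *counter*. Here $\Sigma=\{0,1\}$, the rules are $(v+1\bmod2^\ell;\,v,v)$, and $v^*=1^\ell$. Thus $\rho=2^\ell-1$.

A *type* is a pair $\tau=(\gamma,s)\in\mathbb Z_3\times\{0,1\}$, consisting of a *color* and a *side*. For each type, both drivers have the following actions:

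- a *home* $h_\tau$ and a *detour* $d_\tau$;
- a *step* $(\tau;v;v_0,v_1)$ for each rule;
- one further step, the *seed* $(\tau;0^\ell;\#^\ell,\#^\ell)$, where $\#\notin\Sigma$.

Seeds have rank $0$. The rank of any other step is one plus the larger rank of its premises, and hence at least the rank of its conclusion. A *probe* is a step whose premises both equal $v^*$, so probes have rank $\rho+1$.

Let $x$ be a step of color $\gamma$. A step $y$ *feeds $x$ on side $s$* if $y$ has type $(\gamma-1,s)$ and its conclusion is the premise $v_s$ of $x$.

Put $K=60$. Define a symmetric payoff $U$ as follows, where $x$ and $y$ are steps.

| Pair | $U$ |
|---|---|
| $h_\tau,\ h_{\tau'}$ | $2K$ if $\tau=\tau'$; otherwise $-4K$ |
| $h_\tau,\ x$ | $0$ if $x$ has type $\tau$; otherwise $-4K$ |
| $x,y$ of the same color | $2K$ if they are the same seed; otherwise $-4K$ |
| $x$ of color $\gamma$, $y$ of type $(\gamma-1,s)$ | $-4K$ times the Hamming distance between the conclusion of $y$ and the premise $v_s$ of $x$ |
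| $d_{(\gamma,s)},\ h_\tau$ | $1$ if $\tau$ has color $\gamma$; otherwise $-3K$ |
| $d_{(\gamma,s)},\ y$ | $-5$ if $y$ has type $(\gamma-1,s)$; $1$ if it has type $(\gamma-1,1-s)$; otherwise $K$ |
| two detours | $2K$ |

Fix one home $h$. Driver 1 has one more action, the *shortcut* $r$, and we set $U(r,\cdot)=U(h,\cdot)$. A parameter $\eta\in\{0,\frac14\}$ specifies who benefits from the shortcut.

**Lemma 5.1.** *For a fixed automaton, one can construct in polynomial time a routing instance with $O(\ell)$ edges in which the actions above are routes. For a number $B$ that does not depend on the routes or the state, their delays are*

$$\begin{aligned}D_1&=B-U(a_1,a_2)+\theta\,\mathbf 1\{a_1\text{ is a probe}\}+(\theta-\eta)\,\mathbf 1\{a_1=r\},\\ D_2&=B-U(a_1,a_2)-(\tfrac14-\eta)\,\mathbf 1\{a_1=r\}.\end{aligned}$$

*Among these routes, the bridge is used exactly by $r$ and by driver 1's probes. Every other route is slower than $h$ by at least 1, in both states and against every route of the other driver.*

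The proof is in Appendix A. Those other routes are never recommended by a BIC policy and are worse deviations than $h$, so we ignore them from now on.

### 5.2 Explorability of the probes

**Lemma 5.2.** *In each round of a BIC policy, driver 1 is recommended a probe with probability at most $2^{-\rho}$, where $2^{-\infty}=0$.*

*Proof.* Suppose a driver is recommended a step $x$ of color $\gamma$ that is not a seed. Fix $s\in\{0,1\}$, and let $b$ denote the other driver's action. Switching to $d_{(\gamma,s)}$ saves at least

$$G(b)=U(d_{(\gamma,s)},b)-U(x,b),$$

because the bridge can only make $x$ slower. Counting $r$ as the home $h$, the table gives:

- $G(b)=-5$ if $b$ feeds $x$ on side $s$;
- $G(b)=1$ if $b$ feeds $x$ on the other side, or is the home of $x$'s type;
- $G(b)\ge4K-5$ for every other step of color $\gamma-1$;
- $G(b)\ge K$ for steps of color $\gamma$ or $\gamma+1$, for all other homes, and for detours.

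BIC requires $\mathbb E[G(b)\mid x]\le0$. We have $G\ge1$ outside the first case, and $G\ge60$ when $x$ feeds $b$. Therefore

$$\Pr[b\text{ feeds }x\text{ on side }s\mid x]\ge\tfrac16,\qquad\Pr[x\text{ feeds }b\mid x]\le\tfrac1{12}.\tag{1}$$

Let $j\ge1$. A step of rank at least $j+1$ has a premise of rank at least $j$. Every step that feeds it on that side has rank at least $j$, and in particular is not a seed. Apply the first inequality in (1) to driver $i$ and the second to the other driver:

$$\begin{aligned}\Pr[a_i\text{ is a step of rank}\ge j+1]&\le6\Pr[a_{-i}\text{ is a step of rank}\ge j\text{ that feeds }a_i]\\&\le\tfrac12\Pr[a_{-i}\text{ is a step of rank}\ge j].\end{aligned}$$

By induction, the left side is at most $2^{-j}$ for both drivers and all $j\ge0$. Probes have rank $\rho+1$. ∎

**Lemma 5.3.** *If $\rho<\infty$, some blind equilibrium recommends a probe to driver 1 with positive probability. For the counter, it can be chosen so that every deviation from a recommendation increases the conditional expected delay by at least $1/4$.*

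*Proof.* Give weight 1 to $(b,b)$ for every home or seed $b$. For each other step $x$ of finite rank $j$ and type $\tau$, choose steps $y_0,y_1$ of rank less than $j$ that feed it on the two sides. They exist by the definition of rank. Give weight $\lambda^j$ to $(x,b)$ and to $(b,x)$, for each $b\in\{y_0,y_1,h_\tau\}$. Normalize the weights. Probes receive positive probability.

Any further profile containing such an $x$ pairs it with a step that it feeds, and has weight at most $\lambda^{j+1}$. So as $\lambda\to0$, the belief of a driver told $x$ tends to the uniform distribution on $\{y_0,y_1,h_\tau\}$. The belief of a driver told a home or a seed tends to certainty that the other driver does the same.

We compare $U$-payoffs at these limiting beliefs, leaving $r$ aside. A home or seed earns $2K$, and every deviation earns at most $K$. A step $x$ as above earns $0$, and its deviations earn the following.

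- A detour of the same color earns $(-5+1+1)/3=-1$.
- Any other detour earns $(K+K-3K)/3$.
- A home earns at most $-4K/3$.
- A step of a different type earns at most $(2K-4K)/3$.
- A step of the same type with different premises earns at most $-4K/3$.

The bridge costs $1/2$ in expectation. Hence all these deviations lose at least $1/2$ in the limit, and at least $1/4$ for small $\lambda$.

Two kinds of deviation remain. First, $r$ is slower than $h$ by $\frac12-\eta\ge\frac14$ in expectation, because the plan is blind. Second, a step $x'\ne x$ may have the same type and premises as $x$. Then both or neither are probes, and $U(x',b)\le0=U(x,b)$ for every $b$ paired with $x$. So this deviation does not gain. For the counter, no such $x'$ exists. ∎

### 5.3 Putting it together: lower bounds in Theorems 3.1 and 3.2

Define the *saving* $S=2B-4K-D_1-D_2$. Up to an additive constant, $f=S/(2L)$. Since $U\le2K$,

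$$S\le(\tfrac14-\theta)\,\mathbf 1\{a_1=r\},\tag{2}$$

with equality at $(h,h)$ and $(r,h)$. The full-information optimum thus has expected saving $1/8$.

**The benchmark.** Use the counter. Repeat the equilibrium of Lemma 5.3 for $t$ rounds. From then on, recommend $(r,h)$ if the probes in those rounds indicate $\theta=0$, and recommend $(h,h)$ otherwise. The probability of a wrong decision tends to zero as $t\to\infty$. With stochastic utilities, this follows from the law of large numbers. So the expected saving tends to $1/8$.

At these two profiles, every deviation other than a switch between $r$ and $h$ loses at least 1. If $\eta=0$ and utilities are deterministic, then $r$ is recommended only when $\theta=0$, and $h$ is never slower than $r$. The policy is therefore BIC. If $\eta=\frac14$, the margins for $r$ and $h$ tend to $\frac14$ and $\frac34$. For large $t$, the policy is then $\delta$-BIC for all $\delta\le1/(8L)$. In both cases the benchmark has saving $1/8$.

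**Arbitrary BIC policies.** The informative joint actions are those that use the bridge. By (2) and Lemma 4.1, the expected saving in round $t$ is at most $z_t/8$. Hence the regret is at least

$$\frac1{16L}\sum_{t=1}^T(1-z_t).\tag{3}$$

Let $q_t$ be the probability that $a_1^t=r$ and $E_{t-1}$ fails. The constraint $r\to h$ says that $\mathbb E[(\theta-\eta)\mathbf 1\{a_1^t=r\}]\le0$. Splitting on $E_{t-1}$ and using Lemma 4.1 gives $(\frac12-\eta)q_t\le\frac\eta2z_{t-1}$. Together with Lemma 5.2, this yields

$$z_t\le\Big(1+\frac{\eta}{1-2\eta}\Big)z_{t-1}+2^{-\rho}.\tag{4}$$

If $\eta=0$, then $z_t\le t2^{-\rho}$, and (3) is at least $\min\{T,2^{\rho-1}\}/(32L)$.

If $\eta=\frac14$, then $z_t\le(2^t-1)2^{-\rho}$, and (3) is at least $\min\{T,\rho-1\}/(32L)$.

Finally, $\rho=2^\ell-1$, $L=O(N)$, and we can take $\ell=\Omega(N)$. ∎

### 5.4 Deciding explorability: proof of Theorem 3.4

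By Lemma 4.2(a), the bridge is explorable exactly when $p>0$. This is a linear programming question of size $2^{O(N)}$.

For hardness, we use the theorem of Chandra, Kozen and Stockmeyer (1981) that every language in $\mathrm{DTIME}(2^{O(n)})$ is accepted by an alternating Turing machine in space $O(n)$. Fix such a machine, with one tape and with two (possibly equal) successors for each non-halting configuration. Write its configurations as words of length $\ell=O(n)$ that avoid the symbol $0$. Take the following rules:

- $(v;0^\ell,0^\ell)$ if $v$ is accepting;
- $(v;v',v')$ if $v$ is existential and $v'$ is a successor of $v$;
- $(v;v_0,v_1)$ if $v$ is universal with successors $v_0,v_1$;
- $(0^\ell;v,v)$ for every word $v$.

A move changes only a bounded window around the head, so a fixed finite automaton recognizes these rules. Let $v^*$ be the initial configuration. The last family of rules provides probes and derives nothing new. Hence $\rho<\infty$ exactly when the machine accepts.

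Apply Lemma 5.1 with $\eta=0$. If $\rho<\infty$, the bridge is explorable by Lemma 5.3. If $\rho=\infty$, then (4), which holds for any rule system, gives $z_t=0$ for all $t$. This is a polynomial-time reduction with $N=O(n)$.

The class $\mathrm{DTIME}(2^{O(n)})$ contains an EXPTIME-complete language, by padding. It also contains a language outside $\mathrm{DTIME}(2^n)$, by the time hierarchy theorem. Applying the reduction to these two languages proves both claims. ∎

## 6 Lower bound for matrix games

We prove the lower bound in Theorem 3.3. We first build a system of inequalities on the entries of a matrix, and then enforce it through incentives.

### 6.1 An ill-conditioned system used in series

Alon and Vũ (1997) prove that for every $n$ there is an invertible $H\in\{0,1\}^{n\times n}$ whose inverse has an entry of absolute value $\Gamma\ge n^{n/2}2^{-(2+o(1))n}$. Write $(H^{-1})_{ij}=\sigma\Gamma$ with $\sigma=\pm1$, and take $n$ large enough that $\Gamma\ge1$. Given $\mathrm{in},\mathrm{out}\ge0$, the system

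$$H(y^+-y^-)=\sigma\cdot\mathrm{out}\cdot e_j,\qquad y_i^+-y_i^-\le\mathrm{in}\tag{5}$$

has a solution $y^+,y^-\ge0$ exactly when $\mathrm{in}\ge\Gamma\cdot\mathrm{out}$. It consists of $2n+1$ inequalities of the form $\varphi\le0$, where each linear form $\varphi$ has coefficients in $\{0,\pm1\}$.

Consider nonnegative matrices $X$ with rows $0,1,\dots,n$. The columns are $P_0,P_1,S_0,S_1$, together with $2n$ *inner* columns for $y^+$ and $y^-$. Impose three conditions.

- **Row inequalities.** For each $b\in\{0,1\}$, every row satisfies (5) with "in" read from column $P_b$ and "out" from column $P_{1-b}$. However, each inequality $\varphi\le0$ is relaxed by replacing $0$ with that row's entry in column $S_b$.
- **Column inequalities.** Every column satisfies $X_{q+1}\le X_q+X_0$ for $1\le q<n$.
- **Forbidden cells.** The entries $(0,P_0)$, $(0,P_1)$ and $(q,S_{q\bmod2})$ for $q\ge1$ are zero.

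For $q\ge1$ and $b=q\bmod2$, write $\mathrm{in}_q=X_{q,P_b}$ and $\mathrm{out}_q=X_{q,P_{1-b}}$. The cell containing $\mathrm{out}_n$ is the *target*.

**Claim 6.1.** *Every solution satisfies $\mathrm{out}_n\le\Gamma^{-n}\,\mathrm{in}_1$. Some solution has $\mathrm{out}_n>0$.*

*Proof.* The forbidden cell in row $q$ gives $\mathrm{in}_q\ge\Gamma\,\mathrm{out}_q$. The entries $\mathrm{out}_q$ and $\mathrm{in}_{q+1}$ lie in the same column, whose entry in row 0 is zero. So $\mathrm{in}_{q+1}\le\mathrm{out}_q$, and the first statement follows.

For the second, set $\mathrm{in}_q=\Gamma^{1-q}$ and $\mathrm{out}_q=\Gamma^{-q}$. Columns $P_0$ and $P_1$ are then nonincreasing on rows $1,\dots,n$. In each row $q\ge1$, choose inner entries that solve the unrelaxed copy of (5), and make the permitted $S$-entry large enough for the other copy. Next make the inner entries of row 0 large enough for their columns. Finally, make the two $S$-entries of row 0 large enough for row 0 and for their own columns. ∎

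### 6.2 Putting it together: lower bound in Theorem 3.3

We give the agents payoffs in $\{0,\pm1\}$, which rescale to $\{0,\frac12,1\}$. Agent 1 has the following actions.

- Each row pays $0$ if it forms a permitted cell with agent 2's action, and $-1$ otherwise.
- Each row inequality, written as $\sum_C\alpha_CX_C\le0$, is a *test*. It pays $\alpha_C$ against column $C$, and $0$ against any action that is not a column.
- A *null* action always pays $0$.
- An action $r$ always pays $-\theta$.

Agent 2 has the columns, tests for the column inequalities, and a null action, all defined in the same way. Each agent has at most $5n+5$ actions. Take $n=\lfloor k/5\rfloor-1$ and pad with null actions. The principal's reward is $1-\theta$ if $a_1=r$ or the target is played, and $0$ otherwise. Thus $I$ consists of the target and the joint actions with $a_1=r$.

In a round of a BIC policy, let $X$ record the probabilities of the cells. Deviations to the null actions force every recommended row or column to be played in a permitted cell. Deviations to tests then give the row and column inequalities. By Claim 6.1, the target has probability at most $\Gamma^{-n}$.

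Also, $r$ is never recommended when $\theta=1$. By Lemma 4.1, it is never recommended outside $E_{t-1}$. Hence $z_t\le t\Gamma^{-n}$, and the expected reward in round $t$ is at most $z_t/2$.

Conversely, normalize a solution with $\mathrm{out}_n>0$. It is a blind equilibrium, because obedience pays $0$ and no deviation pays more in expectation. Repeat it for $t$ rounds. Then recommend $(r,\text{null})$ if $\theta=0$ has been observed, and $(\text{null},\text{null})$ otherwise. This policy is BIC, and letting $t\to\infty$ gives $\mathrm{OPT}_0=1/2$. So every BIC policy has regret at least

$$\tfrac12\sum_{t\le T}(1-z_t)\ge\tfrac14\min\{T,\lfloor\Gamma^n/2\rfloor\}.$$

Since $\Gamma^n=k^{\Omega(k^2)}$, the bound follows. ∎

## 7 Upper bound against policies with a margin

A margin in the benchmark replaces the $1/p$ of Lemma 4.2 by its logarithm, at the cost of a polynomial factor. Let $J=\sum_i|A_i|$.

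**Theorem 7.1.** *For a one-bit instance with deterministic utilities, $p>0$ and $\delta>0$,*

$$R_\delta(T)=O\big(J\,|A|\,\delta^{-2}\ln(e/p)\big).$$

Together with Lemma 4.2(a) and (c), this gives the remaining upper bounds in Theorems 3.2 and 3.3.

### 7.1 Implementing a plan with partial information

The *demand* of a plan $x$ is $\|x_0-x_1\|_1$. Its *yield* is $\sum_{a\in I}\min\{x_0(a),x_1(a)\}$. Demand is subadditive, yield is superadditive, and both scale linearly. The *mass* of $x$ in state $\theta$ is $\|x_\theta\|_1$.

**Lemma 7.2.** *Let $x$ be obedient, with mass at most 1 in each state and demand at most $z_{t-1}$. Then round $t$ can be played in a BIC way, with expected reward at least $\mathrm{val}(x)$ and with $z_t\ge\min\{1,z_{t-1}+\mathrm{yield}(x)\}$.*

*Proof.* Draw $\omega$ uniformly from $[0,z_{t-1}]$ if $E_{t-1}$ holds, and from $(z_{t-1},1]$ otherwise. By Lemma 4.1, $\omega$ is uniform on $[0,1]$ and independent of $\theta$.

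Let $y=\min\{x_0,x_1\}$ coordinatewise. Assign each $a\in A$ an interval of length $y(a)$, starting from the right end of $[0,1]$ and placing the informative joint actions first. Assign further intervals of lengths $x_\theta(a)-y(a)$, starting from the left end. The latter lie in $[0,z_{t-1}]$, where the principal knows $\theta$. The two families are disjoint by the bound on mass. Recommend the joint action whose interval contains $\omega$.

If no interval contains $\omega$, sample from a correlated equilibrium of the game whose utilities are averaged conditional on that event. The round then induces $x$ plus another obedient plan, and rewards are nonnegative. Finally, $E_t$ holds whenever $\omega\le z_{t-1}$ or $\omega>1-\mathrm{yield}(x)$. ∎

### 7.2 A near-optimal plan that explores

For a normalized plan $x$, write $\bar x=(x_0+x_1)/2$, and let $\mu(a_i)$ be the marginal probability of $a_i$ under $\bar x$. Fix a plan $x$ of maximum value among normalized plans in which every constraint $a_i\to a_i'$ has slack at least $\delta\mu(a_i)$. Then $\mathrm{val}(x)\ge\mathrm{OPT}_\delta$. Put $\kappa=\delta^2/(24J|A|)$.

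**Lemma 7.3.** *Either some blind equilibrium has value $\mathrm{val}(x)$, or there are $\sigma>0$ and an obedient plan with mass at most 1 in each state, demand at most $\sigma$, value at least $\mathrm{val}(x)-\sigma$, and yield at least $\kappa\sigma$.*

*Proof.* Let $e=(x_0-x_1)/2$, so that $|e(a)|\le\bar x(a)$. Let $e^s$ be $e$ with its coordinates clipped to $[-s,s]$, and define the plan

$$x^s=(\bar x+e^s,\ \bar x-e^s).$$

Its demand is at most $2|A|s$.

Call $s\in[0,1]$ *good* if $x^s$ is obedient and $|e(a)|\le s$ for all $a\in I$. For good $s$, only uninformative joint actions are altered, so $\mathrm{val}(x^s)=\mathrm{val}(x)$. The set of good numbers is closed and contains 1. From now on, let $s$ be the least number such that all of $[s,1]$ is good. If $s=0$, then $x^0$ is the required blind equilibrium. Assume $s>0$.

**Step 1: creating slack.** For an action $a_i$, let $s'=\max\{s,\mu(a_i)\}$, and consider the plan

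$$\frac s{s'}\,x^{s'}+\Big(1-\frac s{s'}\Big)x^s.$$

It is obedient, has value $\mathrm{val}(x)$, and has demand at most $4|A|s$. The plans $x^{s'}$ and $x$ agree on every joint action containing $a_i$, because $|e(a)|\le\mu(a_i)\le s'$ there. Hence each constraint of $a_i$ has slack at least $\delta\min\{s,\mu(a_i)\}$.

Let $g$ be the average of these $J$ plans. In $g$, each constraint of each action $a_i$ has slack at least $(\delta/J)\min\{s,\mu(a_i)\}$. The mass of $g$, averaged over the two states, is 1.

**Step 2: finding a direction to explore.** We construct a plan $y$ with average mass $s$ and yield at least $\delta s$, in which each constraint of each action $a_j$ has slack at least $-\min\{s,\mu(a_j)\}$.

If some $a\in I$ has $|e(a)|=s$, take $y_0=y_1=s\mathbf 1_a$. This works because every component of $a$ has marginal probability at least $s$.

Otherwise, by the minimality of $s$, some constraint $a_i\to a_i'$ fails at clipping levels arbitrarily close to $s$ from below. Thus $\mu(a_i)>0$, and the slack of this constraint in $x^s$ is exactly zero. Put $\Delta(a,\theta)=u_i(a,\theta)-u_i(a_i',a_{-i},\theta)$. Comparing the slacks in $x$ and $x^s$ gives

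$$\delta\mu(a_i)\le\sum_{a\text{ containing }a_i}\big(e(a)-e^s(a)\big)\,\frac{\Delta(a,0)-\Delta(a,1)}2.\tag{6}$$

A nonzero term has $|e(a)|>s$. Consequently $a\notin I$, and therefore $(a_i',a_{-i})\in I$. Such a term is at most

$$|e(a)|-s\le\bar x(a)-s=\min_\theta x^s_\theta(a).$$

At least one term is nonzero, so $\mu(a_i)>s$.

To obtain $y$, restrict $x^s$ to the joint actions containing $a_i$, replace $a_i$ by $a_i'$, and multiply by $s/\mu(a_i)$. The average mass of $y$ is $s$, and its yield is at least $\delta s$ by (6). Agent $i$'s slacks are nonnegative, because in $x^s$ the action $a_i'$ ties with the best response $a_i$. Any action $a_j$ of another agent has average mass at most $\min\{s,\mu(a_j)\}$ in $y$, which gives the required bound on its slacks.

**Step 3: combining the two.** The plan $g+(\delta/J)y$ is obedient. Its value is at least $\mathrm{val}(x)$, its yield is at least $\delta^2s/J$, and its demand is at most $\sigma:=6|A|s$. Its average mass is at most $1+s$. So its mass in either state is at most $1+s+\sigma/2\le1+\sigma$, and also at most $2(1+s)\le4$.

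Divide the plan by $\min\{4,1+\sigma\}$. The resulting value is at least $\mathrm{val}(x)/(1+\sigma)\ge\mathrm{val}(x)-\sigma$. The resulting yield is at least $\delta^2s/(4J)=\kappa\sigma$. ∎

### 7.3 Putting it together: proof of Theorem 7.1

In the first case of Lemma 7.3, repeat the blind equilibrium. Otherwise, let $w$ be the plan given by the lemma. In round 1, play a blind equilibrium with $z_1\ge p$. While $z_{t-1}<1$, apply Lemma 7.2 to $\min\{1,z_{t-1}/\sigma\}\,w$. This gives

$$z_t\ge\min\big\{1,\ z_{t-1}+\kappa\min\{z_{t-1},\sigma\}\big\}.$$

At most $1+2\kappa^{-1}\ln(1/p)$ of these rounds have $z_{t-1}<\sigma$, and each costs at most 1. At most $1+1/(\kappa\sigma)$ of them have $\sigma\le z_{t-1}<1$, and each costs at most $\sigma$. Once $z_{t-1}=1$, play $x$ forever. The total regret is at most $3+\kappa^{-1}(1+2\ln(1/p))$. ∎

## 8 Conclusions and open questions

Strategic interaction alone can make incentivized exploration doubly exponentially slow, with two agents and one fair bit. For such priors and deterministic utilities, a margin in the benchmark removes one exponential. In routing games the other exponential remains.

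We leave two questions open. First, our networks contain directed cycles, and the drivers have different origins and destinations. We do not know whether the lower bounds hold for acyclic networks or for a common origin and destination. Second, Theorem 7.1 is proved only for one bit and deterministic utilities. An extension to general finite priors and noisy observations could improve the dependence on $1/p$ in MSSW's stochastic guarantee exponentially.

## Appendix A. Building the network: proof of Lemma 5.1

**Actions as paths.** The *header* of an action records its type and whether it is a home, a detour, a seed or another step. The shortcut has its own header, so there are 25 headers.

The actions correspond bijectively to the accepting paths of a layered graph with one initial vertex and edge layers $0,\dots,\ell$. Layer 0 chooses the header. Layer $j\ge1$ chooses the $j$-th symbols of the three words, or a blank if the action is not a step. A vertex remembers the header, the state of the automaton, and whether both premises have agreed with $v^*$ so far. Each layer has $O(1)$ edges, and the final vertex shows whether the action is a probe.

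Assign a weight $w(e,e')$ to each pair of edges in the same layer, as follows.

- In layer 0, the weight is $2K+1-U^\circ$, where $U^\circ$ is $U$ with every Hamming distance replaced by zero. This depends only on the headers and lies in $[1,6K+1]$. Subtract $\frac14-\eta$ if $e$ belongs to $r$.
- In layer $j\ge1$, the weight is $4K$ if the edges belong to steps of different colors and position $j$ contributes to their Hamming distance. Otherwise it is zero.

For actions $a_1$ and $a_2$, the weights sum to

$$2K+1-U(a_1,a_2)-(\tfrac14-\eta)\,\mathbf 1\{a_1=r\}.\tag{7}$$

**Shared edges.** Give driver 1 a copy $G_1$ of the layered graph. Give driver 2 a disjoint copy $G_2$, without $r$ and with all edges reversed. For each pair $e\in G_1$, $e'\in G_2$ in the same layer, create a new directed *shared edge* $[e,e']$. Its delay is $w(e,e')$ times its load.

Assign consecutive integer *positions* $0,\dots,P$ in order of layers. All vertices of $G_1$ and $G_2$ on one layer boundary get the same position. Between consecutive boundaries, each shared edge of that layer gets its own position, common to both its endpoints.

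Replace each $e\in G_1$ by a path through the edges $[e,\cdot]$ in increasing order of position. Replace each $e'\in G_2$ by a path through the edges $[\cdot,e']$ in decreasing order. The new edges that link these paths together are the *connectors* of driver 1 and driver 2, respectively.

Let $M=25(6K+1)$. A connector has constant delay equal to $M$ times the distance between the positions of its endpoints, minus $w(e,e')$ if it enters the shared edge $[e,e']$. These delays are nonnegative and $O(1)$. A route that enters a shared edge must traverse it. So on connectors and shared edges, a driver travelling alone pays exactly $M$ times the total distance travelled.

**Terminals.** Driver 1's origin is the initial vertex of $G_1$. Each accepting final vertex of $G_1$ gets an exit edge of delay 1, except that the exit edge for $r$ has delay $\frac54-2\eta$. The exit edges for probes and for $r$ lead to the bridge, which has delay $\theta$ and leads to driver 1's destination. The other exit edges lead directly to that destination.

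Driver 2's origin is a new vertex with edges of delay 1 to the accepting final vertices of $G_2$. Her destination is the copy in $G_2$ of the initial vertex. Neither driver can use the other's terminal edges. The network has $O(\ell)$ edges, and all coefficients are bounded multiples of $1/4$.

**Intended routes.** Each shared edge has one incoming and one outgoing connector for each driver. Hence the routes that use only their own driver's connectors correspond exactly to the actions. Each such route travels distance $P$, and two such routes share exactly one edge per layer.

A driver's delay is therefore $MP$, plus the sum (7), plus the delay on her terminal edges and the bridge. This gives the formulas of the lemma with $B=MP+2K+2$. In particular, for driver 1 the delay of $r$ exceeds that of $h$ by $-(\frac14-\eta)+(\frac14-2\eta)+\theta=\theta-\eta$.

**Other routes.** Any other route uses a connector of the other driver, and so moves backwards at least once. It travels distance at least $P+2$ and has delay at least $MP+2M$. The route $h$ has at most 25 shared edges of nonzero weight, all in layer 0. Its delay is therefore at most $MP+M+1$, whatever the other driver does. The difference is at least $M-1\ge1$. ∎
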